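\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\Csf}{\mathsf{C}}
\newcommand{\Vsf}{\mathsf{V}}
\newcommand{\Qsf}{\mathsf{Q}}
\newcommand{\Asf}{\mathsf{A}}
\newcommand{\Bsf}{\mathsf{B}}
\newcommand{\ssf}{\mathsf{s}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\gE}{\gamma_{\mathrm{E}}}
\newcommand{\ee}{\mathrm{e}}
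\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{On the Constant Term for the Two-User Scalar Gaussian\\
Broadcast Channel with Unequal SNRs and Positive Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-user scalar Gaussian broadcast channel with common and private messages, independent noises, a per-codeword power constraint and a fixed global average error probability. For unequal SNRs, and away from the two ends of the capacity boundary, we determine the logarithms of the optimal message sizes to within $o(1)$ nats as the blocklength $n$ grows. The best earlier characterization has a remainder of $o(\sqrt n)$ nats. Beyond its capacity and dispersion terms, each of the two layers carries $\frac12\ln n$ nats plus an explicit constant, which is a cone-packing constant minus Euler's constant. Random spherical superposition codes attain this limit. The main work is the converse, which shows that in this regime no code exceeds both of their message sizes by a fixed factor.
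\end{abstract}

\section{Introduction}
\label{sec:intro}
A base station that serves delay-sensitive users must send short packets, and for short packets the capacity region is a poor guide. What a designer needs is the number of messages that fit into $n$ channel uses at a given error probability. For a single Gaussian link, the logarithm of this number has an expansion whose terms of order $n$, $\sqrt n$ and $\ln n$ are known~\cite{Hayashi,PPV,TT}. The next term does not depend on $n$. It grows as the error probability decreases, so it matters for highly reliable links~\cite{YKE}. {\it This paper finds the expansion, constant included, for the two-user Gaussian broadcast channel (BC) when the SNRs differ and both layers have positive rate.}

The capacity region of this channel is due to Cover and Bergmans~\cite{Cover,Bergmans}. Tuninetti, Sheldon, Smida and Devroye~\cite[Theorem~1]{TSSD} bounded its finite blocklength counterpart. Their inner bound adds rate splitting to the spherical superposition codes of Scarlett and Tan~\cite{ST}, and leaves $O(\ln n)$ nats unspecified. Their outer bound is of cut-set type, and for unequal SNRs it differs from the inner bound by order $n$ nats. Other non-asymptotic bounds are given in~\cite{UG,BXY}. Fong and Tan~\cite{FT} and Liu, van Handel and Verd\'u~\cite{LHV} proved converses that are tight to within $O(\sqrt n)$ nats. The closest work is that of Tan~\cite{Tan}, who found the exact coefficient of $\sqrt n$ for private messages and unequal SNRs. His theorem has a remainder of $o(\sqrt n)$ nats. It also covers correlated noises and the ends of the boundary, which we do not treat.

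The constant term has been studied for a single link. Yavas, Kostina and Effros~\cite{YKE} expanded Shannon's random coding and cone-packing bounds~\cite{Shannon}, and located the constant to within $1+\frac12\ln(1+\mathrm{SNR})$ nats. The preprint~\cite{Fourth} extends cone packing to the maximal power constraint, and shows that random spherical codes fall short of it by exactly Euler's constant.

\subsection{Contributions}
All claims below are for two users, independent noises, fixed unequal SNRs, a fixed global error probability, and a power split bounded away from $0$ and $1$.
{\bf (1) Converse.} We prove an outer bound that is tight to within $o(1)$ nats. We first split an arbitrary good code into cells, each of which has a center and can be identified by the weak receiver. An uneven spread of codewords around a center may help the weak receiver. We show that the strong receiver then loses at least as much in the weighted sum of the rates. Finally, we show that each receiver must also give up Euler's constant.
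{\bf (2) Achievability.} We evaluate spherical superposition coding to the same accuracy, and find that it meets the converse.
{\bf (3) Other schemes.} It follows that rate splitting, time division, dirty paper coding and structured codebooks gain at most $o(1)$ nats over random superposition in this regime.

Several ideas come from earlier work. Tan~\cite{Tan} conditions on an auxiliary Gaussian observation to make the outputs nearly Gaussian, and then partitions the strong user's messages. Sections~\ref{sec:centers} and~\ref{sec:cells} carry out this plan with different estimates and a different partition. Near-equality in the logarithmic Sobolev inequality is linked to Gaussian mixtures in~\cite{ELS}. Reverse hypercontractivity was brought to converse proofs in~\cite{LHV}. Our clustering uses the region-growing method of~\cite{LR}. The way Euler's constant enters the achievability proof is as in~\cite{Fourth}. Lemma~\ref{lem:half}, which we use only as a tool, is an asymptotic one-sided form of \v{S}id\'ak's inequality~\cite{Sidak}. For related results on sphere coverings and Gaussian maxima see~\cite{HK,Mulgund}.

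\subsection{Notation}
Logarithms are natural and $\gE=0.5772\ldots$ is Euler's constant. The standard normal density and cdf are $\varphi$ and $\Phi$, and $\Qsf=1-\Phi$. The letters $c,C$ denote positive constants that may change from line to line. They, and all asymptotic estimates, depend only on the channel and on the parameters $\varepsilon,\Ical,\delta$ of Theorem~\ref{thm:main}. We write $\Ot(a_n)$ for $O(a_n\ln^C n)$.

The uniform probability measure on the unit sphere of a Euclidean space is $\sigma$. In dimension $d$ we put $\ell_d(\rho)=-\ln\sigma\{y:y_1\ge\rho\}$. For a unit vector $e$ and a vector $y$ in that space, let
\begin{align}
T(e,y)=\ell_d\big(\ip{e}{y}/\|y\|\big),
\end{align}
and let $\omega(e,y)$ be the direction of the component of $y$ orthogonal to $e$. Under $\sigma$ these two coordinates are independent, $T$ is standard exponential and $\omega$ is uniform. A {\it step of angle $\vartheta$} from a unit vector $y$ is the point $y\cos\vartheta+\xi\sin\vartheta$, where $\xi$ is a uniformly random unit vector orthogonal to $y$.

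\section{Problem Formulation}
\label{sec:model}
Over $n$ channel uses, receiver $k\in\{1,2\}$ observes $Y_k=X+Z_k\in\R^n$. The noises $Z_k\sim\Ncal(0,N_kI_n)$ are independent of each other and of the input. With input power $P$, the SNRs are $\gamma_k=P/N_k$. We use the codes of~\cite{TSSD}.

\begin{defn}[Code with Global Error]
An $(n,M_0,M_1,M_2,P,\varepsilon)$ code maps independent uniform messages $W_0,W_1,W_2$, which take $M_0,M_1,M_2$ values, to codewords of squared norm at most $nP$. Receiver $k$ estimates $(W_0,W_k)$ from $Y_k$. The probability that both estimates are correct must be at least $1-\varepsilon$. \hfill$\square$
\end{defn}

\noindent{\bf Goal.} We seek the boundary of the set of feasible pairs $(\ln M_1,\ln M_0M_2)$, with an error that vanishes as $n\to\infty$.

\section{Main Result}
\label{sec:main}
For a power split $\alpha\in(0,1)$, let $\lambda_k=\alpha P+N_k$ and
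\begin{align}
(p_1,q_1)=\Big(1,\frac1{1+\alpha\gamma_1}\Big),\qquad
(p_2,q_2)=\Big(\frac1{1+\alpha\gamma_2},\frac1{1+\gamma_2}\Big),\qquad j_k=p_k-q_k.
\end{align}
The capacity, the dispersion and two further constants of layer $k$ are
\begin{align}
\Csf_k&=\frac12\ln\frac{p_k}{q_k},\qquad \Vsf_k=j_k-\frac{j_k^2}{2},\qquad
\Bsf_k=\frac{6p_k(1-j_k)^2+4j_k^2-3j_k^3}{6(2-j_k)},\\
\Asf_k&=\frac12\ln\frac{2\pi j_k}{p_k}-(3-k)\Csf_k+\frac{q_k+j_k(5-k-p_k-q_k)}{2}.
\end{align}
The reliability is shared between the receivers through the solution $(z_1,z_2,\kappa)$ of
\begin{align}
\Phi(z_1)\Phi(z_2)=1-\varepsilon,\qquad
\lambda_k\sqrt{\Vsf_k}=\kappa\,\frac{\varphi(z_k)}{\Phi(z_k)},\quad k=1,2.
\label{eq:z}
\end{align}
The function $\varphi/\Phi$ has a negative derivative and vanishes at $+\infty$. Along the curve $\Phi(z_1)\Phi(z_2)=1-\varepsilon$, the ratio of its values at $z_1$ and $z_2$ thus decreases from $\infty$ to $0$. So the solution exists, is unique and is smooth in $\alpha$. Define
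\begin{align}
\Lambda_k(n,\alpha)=n\Csf_k-\sqrt{n\Vsf_k}\,z_k+\tfrac12\ln n+\Asf_k+\Bsf_k(z_k^2-1)-\gE .
\label{eq:Lambda}
\end{align}
The converse part of the next theorem is proved in Section~\ref{sec:converse} and the direct part in Section~\ref{sec:ach}.

\begin{thm}[Boundary to Within $o(1)$ Nats with Global Error]
\label{thm:main}
In the model of Section~\ref{sec:model}, fix $\gamma_1>\gamma_2>0$, $\varepsilon\in(0,1)$, a compact interval $\Ical\subset(0,1)$ and $\delta>0$. There is an $n_0$ such that the following holds for all $n\ge n_0$ and $\alpha\in\Ical$.
\begin{itemize}
\item[(a)] If $\ln M_1\le\Lambda_1(n,\alpha)-\delta$ and $\ln M_0M_2\le\Lambda_2(n,\alpha)-\delta$, then an $(n,M_0,M_1,M_2,P,\varepsilon)$ code exists.
\item[(b)] If $\ln M_1\ge\Lambda_1(n,\alpha)+\delta$ and $\ln M_0M_2\ge\Lambda_2(n,\alpha)+\delta$, then no such code exists.
\end{itemize}
\end{thm}

\begin{rem}[On the Largest Message Size]
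The derivatives of $\Lambda_1$ and $\Lambda_2$ in $\alpha$ are $nP/(2\lambda_1)$ and $-nP/(2\lambda_2)$, up to $O(\sqrt n)$. Suppose $\ln M_1=\Lambda_1(n,\alpha)$ with $\alpha\in\Ical$, and apply the theorem on a slightly larger interval at $\alpha\pm O(\delta/n)$. The largest feasible value of $M_0M_2$ is then seen to be $(1+o(1))\,\ee^{\Lambda_2(n,\alpha)}$. \hfill$\square$
\end{rem}

\begin{rem}[On Earlier Regions]
The first two terms of~\eqref{eq:Lambda} are the satellite and cloud center constraints of~\cite[Theorem~1]{TSSD} without rate splitting, at error levels $\Qsf(z_k)$. They also describe the boundary found in~\cite{Tan} for independent noises. In terms of rates, Theorem~\ref{thm:main} reduces the gap between the inner and outer bounds from order $1$ in~\cite{TSSD}, and $o(n^{-1/2})$ in~\cite{Tan}, to $o(n^{-1})$. \hfill$\square$
\end{rem}

\begin{rem}[On Rate Splitting]
The gains from rate splitting reported in~\cite{TSSD} occur at moderate $n$, mainly when the SNRs are close or the strong user's rate is small. They do not conflict with Theorem~\ref{thm:main}, because $n_0$ depends on the SNRs and on $\Ical$. \hfill$\square$
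\end{rem}

\section{Numerical Evaluations}
Take $\gamma_1=40$, $\gamma_2=10$, $\varepsilon=10^{-5}$ and $\alpha=0.1$. Then $(z_1,z_2)\approx(4.45,4.39)$, $(\Asf_1,\Asf_2)\approx(0.418,0.504)$ and $(\Bsf_1,\Bsf_2)\approx(0.176,0.158)$. With rounded coefficients,
\begin{align*}
\Lambda_1\approx0.805\,n-3.08\sqrt n+\tfrac12\ln n+3.14,\qquad
\Lambda_2\approx0.852\,n-2.50\sqrt n+\tfrac12\ln n+2.82 .
\end{align*}
Each constant is worth more than four bits, and at $n=100$ it exceeds the logarithmic term. These numbers only show the size of the terms, since we do not bound the remainder at a given $n$.

\section{Converse Bound Proof}
\label{sec:converse}
The standard inequalities (F1)--(F5) and Lemmas~\ref{lem:cone}--\ref{lem:euler} are in the Appendix.

\subsection{Setup}
\label{sec:setup}
Put $S=\alpha P$, $a^*=\sqrt{n(P-S)}$ and $b^*=\sqrt{nS}$. Consider an input $x=ae+bv$, where $e,v$ are orthonormal and $b\ge0$. Let $y^\perp$ be the projection of $y$ on $e^\perp$. The {\it cone statistics} are
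\begin{align}
T_2=T(e,Y_2)\ \text{ in }\R^n,\qquad T_1=T(v,Y_1^\perp)\ \text{ in }e^\perp .
\end{align}
Let $G_k(a,b;\tau)=\Pr[T_k>\tau]$ and $\beta_k=\varphi(z_k)/\sqrt{\Vsf_k}$. Define $\tau_k$ by $G_k(a^*,b^*;\tau_k)=\Phi(z_k)$.

Suppose that part (b) fails along a sequence of blocklengths and power splits. We may assume that the power splits converge. Treat $(W_0,W_2)$ as one message for receiver~2, again called $W_2$, and do not ask receiver~1 for $W_0$. Restricting both message sets to uniformly random subsets preserves the expected success probability. So we may assume $M_k=\lceil\ee^{\Lambda_k+\delta}\rceil$. By Lemma~\ref{lem:cone}(i),
\begin{align}
\ln M_k=\tau_k-\gE+\delta+o(1).
\label{eq:M}
\end{align}

A message $w=(w_1,w_2)$ has codeword $x_w$ and decoding sets $\Dcal_k(w_k)$. Let $\ssf_k(w)=\Pr[x_w+Z_k\in\Dcal_k(w_k)]$. As the noises are independent, $\ssf(w)=\ssf_1(w)\ssf_2(w)$ has average at least $1-\varepsilon$. We will contradict this. A {\it cloud} is the set of messages with a given $w_2$. A set of messages is {\it negligible} if it has $O(M_1M_2/\ln^2n)$ elements.

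Let $B_t$ be a standard Brownian motion in $\R^n$. Put
\begin{align*}
\lambda(t)=S+t,\qquad P_{w,t}=\Ncal(x_w,tI_n),\qquad Q_{u,t}=\Ncal(u,\lambda(t)I_n),
\end{align*}
and $t_l=N_1+l(N_2-N_1)/4$ for $l=1,2,3$. A Gaussian law and its density share one symbol.

\subsection{Cloud Centers for an Arbitrary Code}
\label{sec:centers}
Let $\Acal$ be any set of messages with
\begin{align}
|\Acal|\ge n^{-2}M_1M_2,\qquad \ssf(w)\ge(1-\varepsilon)/2\ \text{ for all }w\in\Acal.
\label{eq:A}
\end{align}
Let $W$ be uniform on $\Acal$, $X=x_W$ and $X_t=X+B_t$. Let $f_t$ be the density of $X_t$ given $W_2$, and $J(t)=\E\|\nabla\ln f_t(X_t)\|^2$. Define
\begin{align}
\Psi(t)=\lambda(t)\Big[h(X_t|W_2)-\frac n2\ln 2\pi\ee\lambda(t)\Big],\qquad
m_t=X_t+\lambda(t)\nabla\ln f_t(X_t).
\end{align}
If $f_t$ were $Q_{u,t}$, then $m_t$ would equal $u$. By (F1) and $\ln x\le x-1$,
\begin{align}
\Psi'(t)=h(X_t|W_2)-\frac n2\ln2\pi\ee\lambda(t)+\frac{\lambda(t)J(t)-n}{2}\ge0 .
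\label{eq:mono}
\end{align}
For $t<t'$, differentiating the convolution that defines $f_{t'}$ gives
\begin{align*}
\E[X_t|W_2,X_{t'}]=X_{t'}+(t'-t)\nabla\ln f_{t'}(X_{t'}),\qquad
\E[\nabla\ln f_t(X_t)|W_2,X_{t'}]=\nabla\ln f_{t'}(X_{t'}).
\end{align*}
Hence $\E[m_t|W_2,X_{t'}]=m_{t'}$. Also $\E\|m_t\|^2=\E\|X\|^2+nt-2n\lambda(t)+\lambda(t)^2J(t)$, whose derivative is $2\lambda(t)\Psi''(t)$. Therefore $\Psi''\le0$, and
\begin{align}
\E\|m_t-m_{t'}\|^2=-2\int_t^{t'}\lambda\Psi''\le2\lambda_2\Psi'(t),\qquad t\le t'\le N_2 .
\label{eq:mart}
\end{align}

Put $\Gamma(t)=1+\Psi(N_2)-\Psi(t)+nP-\E\|X\|^2$. On $[N_1,N_2]$ we have $1\le\Gamma(t)\le Cn$, and $\Psi'\le Cn$ because $J(t)\le n/t$. Since $\int_{N_1}^{t_1}\Psi'/\Gamma\le\ln(Cn)$, some $t_0\in[N_1,t_1]$ has $\Psi'(t_0)\le C\Gamma(t_0)\ln n$. From now on
\begin{align}
\Gamma=\Gamma(t_0),\qquad \bar\Gamma=\Gamma+\Psi'(t_0)\le C\min(n,\Gamma\ln n).
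\label{eq:Gamma}
\end{align}

Let $\bar m=\E[m_{N_2}|W]$. Given $W$, the vectors $B_{t_0}$ and $B_{N_2}$ have correlation $\sqrt{t_0/N_2}$. The first inequality of (F3) and~\eqref{eq:mart} give
\begin{align*}
(1-t_0/N_2)\,\E\|m_{N_2}-\bar m\|^2\le\E\big\|m_{N_2}-\E[m_{N_2}|W,B_{t_0}]\big\|^2\le\E\|m_{N_2}-m_{t_0}\|^2\le C\bar\Gamma .
\end{align*}
Thus $\E\|m_t-\bar m\|^2\le C\bar\Gamma$ for all $t\in[t_0,N_2]$.

Let $\Upsilon$ be $\bar m$ plus an independent standard Gaussian vector. Put $I=I(W;\Upsilon|W_2)$ and $I_t=I(X_t;\Upsilon|W_2)$. Comparing $\Ncal(\bar m,I_n)$ with $\Ncal(m_t,I_n)$, we get for $t\in[t_0,N_2]$
\begin{align}
0\le I-I_t=I(W;\Upsilon|W_2,X_t)\le\tfrac12\E\|\bar m-m_t\|^2\le C\bar\Gamma .
\label{eq:It}
\end{align}
Inequality~\eqref{eq:mono} also holds when we condition on $(W_2,\Upsilon)$. So $\Psi(t)-\lambda(t)I_t$ is nondecreasing, and $\lambda_2I_{N_2}-\lambda(t_0)I_{t_0}\le\Gamma$. With~\eqref{eq:It} this gives $(N_2-t_0)I\le C\bar\Gamma$.

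Define $f_t^\Upsilon$ and $m_t^\Upsilon$ like $f_t$ and $m_t$, but conditionally on $(W_2,\Upsilon)$. Then $m_t=\E[m_t^\Upsilon|W_2,X_t]$, so de Bruijn's identity gives $\E\|m_t^\Upsilon-m_t\|^2=-2\lambda(t)^2\,\dd I_t/\dd t$. By~\eqref{eq:It}, this is at most $C\bar\Gamma$ at some $t^*\in[t_1,t_2]$. By (F4), $\bar m$ is within mean square distance $2I$ of a function of $(W_2,\Upsilon)$. So $m_{t^*}^\Upsilon$ is within $C\bar\Gamma$ of such a function, and hence of its own conditional mean
\begin{align*}
U=\E[m_{t^*}^\Upsilon|W_2,\Upsilon]=\E[X|W_2,\Upsilon].
\end{align*}
Note that $\|U\|^2\le nP$, and that the gradient of $\ln(f_t^\Upsilon/Q_{U,t})$ at $X_t$ is $(m_t^\Upsilon-U)/\lambda(t)$. Apply (F2) at time $t^*$ and then data processing. In summary,
\begin{align}
I(W;\Upsilon|W_2)\le C\bar\Gamma,\qquad
\E D(f_{t_2}^\Upsilon\|Q_{U,t_2})\le C\bar\Gamma,\qquad
\sup_{t_0\le t\le N_2}\E\|m_t-U\|^2\le C\bar\Gamma .
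\label{eq:center}
\end{align}

Let $F=|\|y-u\|^2-n\lambda(t_2)|+|\ip{y-u}{u}|$ with $\|u\|^2\le nP$. Under $Q_{u,t_2}$ we have $\ln\E\ee^{sF}\le C+Cns^2$ for $0\le s\le c$. Use the Donsker--Varadhan inequality with $s$ a small multiple of $\sqrt{\bar\Gamma/n}$, and then Jensen's inequality over $B_{t_2}$. This bounds the first two terms in
\begin{align}
\E\big|\|X-U\|^2-nS\big|+\E\big|\ip{X-U}{U}\big|+\E\big|\|U\|^2-n(P-S)\big|\le C\sqrt{n\bar\Gamma}.
\label{eq:geom}
\end{align}
The bound on the third follows from these two and from $\E|nP-\|X\|^2|\le\Gamma$.

\subsection{A Bound with Logarithmic Remainder}
\label{sec:log}
We now show that $\bar\Gamma$ is polylogarithmic for a good code. For each cloud define $\tilde f$ by
\begin{align*}
\ln\tilde f(y)=\frac{\lambda(t_0)}{\lambda_1}\Big[\E\ln f_{t_0}(y+B_{t_0-N_1})+\frac n2\ln2\pi\ee\lambda(t_0)\Big]-\frac n2\ln2\pi\ee\lambda_1 .
\end{align*}
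This function has Gaussian tails. If $Y$ has density proportional to $\tilde f$, then
\begin{align*}
\ln\int\tilde f=h(Y)+\E\ln\tilde f(Y)\le h(Y)-\frac n2\ln2\pi\ee\lambda_1-\frac{\lambda(t_0)}{\lambda_1}\Big[h(Y+B_{t_0-N_1})-\frac n2\ln2\pi\ee\lambda(t_0)\Big]\le0 .
\end{align*}
The last step is the entropy power inequality and the concavity of $\ln$. So $\int\tilde f\le1$. Consider the information densities
\begin{align*}
\imath_1=\ln\frac{P_{W,N_1}(X_{N_1})}{\tilde f(X_{N_1})},\qquad
\imath_2=\ln\frac{f_{N_2}(X_{N_2})}{\Ncal(X_{N_2};0,(P+N_2)I_n)} .
\end{align*}
Their means are $n\Csf_1+\Psi(t_0)/\lambda_1$ and $n\Csf_2-\Psi(N_2)/\lambda_2-(nP-\E\|X\|^2)/(2P+2N_2)$. Hence
\begin{align}
\lambda_1\E\imath_1+\lambda_2\E\imath_2\le n(\lambda_1\Csf_1+\lambda_2\Csf_2)-c(\Gamma-1).
\label{eq:means}
\end{align}

Given $(W,\Upsilon)$, view $\imath_k$ as a function of the standard Gaussian vector $Z=B_{N_k}/\sqrt{N_k}$. Its gradient is $-j_kZ+v_k+\xi_k$, where
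\begin{align*}
v_1&=\frac{\sqrt{N_1}}{\lambda_1}(X-U), &
\xi_1&=-\frac{\sqrt{N_1}}{\lambda_1}\E[m_{t_0}-U|W,\Upsilon,B_{N_1}],\\
v_2&=\frac{\sqrt{N_2}}{P+N_2}U-\frac{j_2}{\sqrt{N_2}}(X-U), &
\xi_2&=\frac{\sqrt{N_2}}{\lambda_2}(m_{N_2}-U).
\end{align*}
By~\eqref{eq:center}, $\E\|\xi_k\|^2\le C\bar\Gamma$. If $\xi_k$ were zero, the variable $\Theta$ of (F5) would be $\frac12j_k^2\|Z\|^2-\frac32j_k\ip{v_k}{Z}+\|v_k\|^2$. By~\eqref{eq:geom}, this is within $C\sqrt{n\bar\Gamma}$ of $n\Vsf_k$ in $L^1$. Now $\Theta$ is bilinear in the gradient, and the averaging in its definition is an $L^2$ contraction. By Cauchy--Schwarz, $\xi_k$ changes $\Theta$ by at most $C\sqrt{n\bar\Gamma}$ in $L^1$.

Let $\bar\imath_k(w)=\E[\imath_k|W=w]$. Let $\epsilon_k(w)$ be the Kolmogorov distance between the law of $\imath_k$ given $W=w$ and $\Ncal(\bar\imath_k(w),n\Vsf_k)$. This law does not change if we also condition on $\Upsilon$. So (F5) gives $\E\epsilon_k(W)\le C\sqrt{\bar\Gamma/n}$.

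Let $\epsilon_k'(w)$ be the probability, given $W=w$, that $X_{N_k}\in\Dcal_k(w_k)$ and $\imath_k\le\ln M_k-3\ln n$. On this event the numerator in $\imath_k$ is at most $M_kn^{-3}$ times the denominator. Summing over the disjoint decoding sets gives $\E\epsilon_k'(W)\le n^{-3}M_1M_2/|\Acal|\le1/n$. By definition,
\begin{align*}
\ssf_k(w)\le\Pr[\imath_k>\ln M_k-3\ln n\,|\,W=w]+\epsilon_k'(w).
\end{align*}
For a large constant $C_0$, put $\bar z_k(w)=\min(\Phi^{-1}(\ssf_k(w)),C_0)$. It is bounded on $\Acal$ by~\eqref{eq:A}. We claim that
\begin{align}
\bar\imath_k(w)\ge\ln M_k-3\ln n+\sqrt{n\Vsf_k}\,\bar z_k(w)-C\sqrt n\,\epsilon_k(w)-Cn\,\epsilon_k'(w).
\label{eq:each}
\end{align}
If $\epsilon_k$ and $\epsilon_k'$ are both below a small constant, this holds because $\Phi^{-1}$ is locally Lipschitz. If only $\epsilon_k'$ is below that constant, it follows from Chebyshev's inequality. Indeed $\|\nabla\ln f_t(y)\|\le(\|y\|+\sqrt{nP})/t$, so $\Var(\imath_k|W=w)\le Cn$ by (F2). In the remaining case it follows from $|\bar\imath_k(w)|\le Cn$.

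Next,
\begin{align*}
\sum_k\lambda_k\sqrt{\Vsf_k}\,(\bar z_k(w)-z_k)\ge\kappa\ln\frac{\ssf(w)}{1-\varepsilon}.
\end{align*}
If neither $\bar z_k(w)$ equals $C_0$, this is the concavity of $\ln\Phi$ together with~\eqref{eq:z}. Otherwise it holds because $C_0$ is large and $\ssf(w)\le1$. Now average~\eqref{eq:each} with weights $\lambda_k$, and use~\eqref{eq:means} and $\ln M_k=n\Csf_k-\sqrt{n\Vsf_k}z_k+O(\ln n)$. By~\eqref{eq:Gamma}, the error term $C\sqrt{\bar\Gamma}$ is at most $\frac c2\Gamma+C\ln n$. We obtain, for every $\Acal$ satisfying~\eqref{eq:A},
\begin{align}
c\,\Gamma+\kappa\sqrt n\;\E\ln\frac{\ssf(W)}{1-\varepsilon}\le C\ln n .
\label{eq:log}
\end{align}

This has three consequences. First, for a large constant $C_1$, fewer than $n^{-2}M_1M_2$ messages have $\ssf(w)>1-\varepsilon+C_1n^{-1/2}\ln n$. Otherwise they would form a set that violates~\eqref{eq:log}. Since $\ssf$ has average at least $1-\varepsilon$, every set $\Acal'$ with negligible complement therefore satisfies
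\begin{align}
\frac1{|\Acal'|}\sum_{w\in\Acal'}\ssf(w)\ge1-\varepsilon-o(n^{-1/2}).
\label{eq:discard}
\end{align}
Second, for the same reason, the set
\begin{align}
\Acal=\{w:\ssf(w)\ge1-\varepsilon-n^{-1/2}\ln^3n\}
\label{eq:good}
\end{align}
has negligible complement. Third, \eqref{eq:log} gives $\bar\Gamma=\Ot(1)$ for this set. We fix this $\Acal$ from now on, and put $L=\bar\Gamma\ln^2n$.

\subsection{Decomposition into Cells}
\label{sec:cells}
Say that a point $u$ {\it fits} a message $w\in\Acal$ if
\begin{align*}
\Pr\big[f_{t_2}(X_{t_2})\le\ee^LQ_{u,t_2}(X_{t_2})\,\big|\,W=w\big]\ge\tfrac12 .
\end{align*}
Write $f_{t_2}/Q_{U,t_2}=(f_{t_2}/f_{t_2}^\Upsilon)(f_{t_2}^\Upsilon/Q_{U,t_2})$. The first factor has mean $1$ at $X_{t_2}$. The positive part of a log-likelihood ratio has mean at most the relative entropy plus $1$. So by~\eqref{eq:center}, the positive part of $\ln(f_{t_2}/Q_{U,t_2})(X_{t_2})$ has mean at most $C\bar\Gamma$. The same is true of the information density of $W$ and $\Upsilon$ given $W_2$.

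By Markov's inequality, for all $w$ outside a negligible set, the following event has probability at least $\frac12$ given $W=w$: the point $U$ fits $w$ and that information density is at most $L$. By a change of measure, a fresh sample of $U$ given only $W_2=w_2$ fits $w$ with probability at least $\ee^{-L}/2$. Draw $\lfloor\ee^{2L}\rfloor$ independent samples for each cloud. For some outcome, every message outside a negligible set is fitted by a sample of its own cloud. Assign one such sample to each of these messages and call it the {\it center}. Messages with the same cloud and center form a {\it group}. We discard the groups with fewer than $\ee^{-3L}M_1$ messages, whose union is negligible.

Let $\theta=1-\sqrt{t_2/t_3}$ and $t\in[t_3,N_2]$. Take a group $\mathcal G$ with center $u$ in cloud $w_2$, and a Borel set $E$. Each $w\in\mathcal G$ has $\Pr[W=w|W_2=w_2]\ge1/M_1$. The last inequality of (F3), applied to $(B_{t_2},B_t)$, gives
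\begin{align*}
\frac1{M_1}\sum_{w\in\mathcal G}\big(\tfrac12P_{w,t}(E)\big)^{1/\theta}
\le\Pr\big[f_{t_2}(X_{t_2})\le\ee^LQ_{u,t_2}(X_{t_2}),\,X_t\in E\,\big|\,W_2=w_2\big]\le\ee^LQ_{u,t}(E).
\end{align*}
By H\"older's inequality,
\begin{align}
\frac1{M_1}\sum_{w\in\mathcal G}P_{w,t}(E)\le2\big(\ee^LQ_{u,t}(E)\big)^\theta .
\label{eq:group}
\end{align}

We merge the groups of each cloud as follows. Pick a remaining center as a seed. Let $\nu_l$ count the remaining messages of the cloud whose centers are within distance $lL$ of the seed. Take the least $l\ge0$ with $\nu_{l+1}\le(1+\ln^{-2}n)\nu_l$. Since $\ee^{-3L}M_1\le\nu_0$ and $\nu_l\le M_1$, we have $l=\Ot(1)$. The $\nu_l$ inner messages form a {\it cell}, and the next $\nu_{l+1}-\nu_l$ are discarded. Repeat until no center remains.

The discarded set is negligible. Each cloud has at most $\ee^{2L}$ cells, and centers in different cells of a cloud are more than $L$ apart. Denote the cells of all clouds by $\Acal_i$ and their seeds by $u_i$. Cauchy--Schwarz gives $Q_{u,t}(E)^2\le\ee^{\|u-u_i\|^2/\lambda(t)}Q_{u_i,t}(E)$. Summing~\eqref{eq:group} over the groups of a cell, we get for some $L_1=\Ot(1)$
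\begin{align}
\frac1{M_1}\sum_{w\in\Acal_i}P_{w,t}(E)\le\ee^{L_1}Q_{u_i,t}(E)^{\theta/2},\qquad t\in[t_3,N_2].
\label{eq:cell}
\end{align}
This remains true when further messages are discarded.

For a cell $\Acal_i$ in cloud $w_2$, let $\Bcal_i$ be the set of $y\in\Dcal_2(w_2)$ whose nearest retained center of that cloud belongs to $\Acal_i$, with ties broken in a fixed order. The sets $\Bcal_i$ are disjoint. Under $Q_{u,N_2}$, the nearest center lies outside the cell of $u$ with probability at most $\ee^{2L-L^2/(8\lambda_2)}$. Recall that $L\ge\ln^2n$. By~\eqref{eq:group} and Markov's inequality, after discarding a negligible set,
\begin{align}
\ssf_2(w)\le P_{w,N_2}(\Bcal_i)+1/n,\qquad w\in\Acal_i .
\label{eq:identify}
\end{align}
For $w\in\Acal_i$ we write $\Dcal_{1,w}=\Dcal_1(w_1)$ and $\Dcal_{2,w}=\Bcal_i$. The sets $\Dcal_{1,w}$ are disjoint within each cell.

\subsection{Reduction to a Boundary Layer}
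\label{sec:layer}
Let $e_i=u_i/\|u_i\|$, chosen arbitrarily if $u_i=0$. For $w\in\Acal_i$ write $x_w=a_we_i+b_wv_w$, with $v_w\perp e_i$ a unit vector and $b_w\ge0$. The cone statistics of $w$ refer to the pair $(e_i,v_w)$.

Let $Y\sim\Ncal(re,NI_d)$, where $\|e\|=1$, $0\le r\le\sqrt{nP}$, $N\in[N_1,\lambda_2]$ and $d\in\{n-1,n\}$. Given $\|Y\|$, the density of the direction of $Y$ with respect to $\sigma$ is a nondecreasing function of $T(e,\cdot)$. As $\sigma\{T\ge\tau\}=\ee^{-\tau}$, this density is at most $\ee^\tau$ wherever $T\le\tau$. The density of $\|Y\|$ is a mixture of scaled chi densities, so it is bounded. Hence
\begin{align}
\Pr[Y\in E,\,T(e,Y)\le\tau]\le C\ee^\tau\int_0^n\sigma\{y:Ry\in E\}\,\dd R+\ee^{-n}.
\label{eq:cap}
\end{align}
Over disjoint sets $E$, the integrals add up to at most $n$.

For $L_2=\Ot(1)$, consider $(M_1M_2)^{-1}\sum_i\sum_{w\in\Acal_i}\Pr[Y_k\in\Dcal_{k,w},\,T_k\le\tau_k-L_2]$, where $Y_k=x_w+Z_k$. For $k=2$, use~\eqref{eq:cell}, then~\eqref{eq:cap} for $Q_{u_i,N_2}$, then concavity over the at most $\ee^{2L}M_2$ cells. This gives the bound $\ee^{L_1+2L}(Cn\ee^{-L_2}+\ee^{-n})^{\theta/2}$. For $k=1$, apply~\eqref{eq:cap} on each slice on which $\ip{e_i}{y}\in[-n,n]$ is constant. This gives the bound $\ee^{2L}(Cn^2\ee^{-L_2}+2\ee^{-n})$. Choose $L_2$ so that both bounds are at most $n^{-2}$. After discarding a negligible set,
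\begin{align}
\Pr[Y_k\in\Dcal_{k,w},\,T_k\le\tau_k-L_2]\le1/n,\qquad k=1,2.
\label{eq:tail}
\end{align}
Finally, discard the cells that now have fewer than $\ee^{-3L}M_1$ messages. Let $\Acal'$ be the union of the remaining cells, and put $\pi_i=|\Acal_i|/|\Acal'|$. The complement of $\Acal'$ is negligible.

Let $w\in\Acal'$. By~\eqref{eq:identify} and~\eqref{eq:tail}, $\ssf_k(w)\le G_k(a_w,b_w;\tau_k-L_2)+2/n$. By~\eqref{eq:good}, Lemma~\ref{lem:cone}(iii) applies. Lemma~\ref{lem:cone}(ii) then shows that $\prod_kG_k(a_w,b_w;\tau_k)\ge1-\varepsilon-\Ot(n^{-1/2})$. So Lemma~\ref{lem:cone}(iii) gives
\begin{align}
|a_w-a^*|+|b_w-b^*|=\Ot(n^{-1/4}),\qquad \prod_kG_k(a_w,b_w;\tau_k)\le1-\varepsilon+C/n .
\label{eq:local}
\end{align}

Let $K=\Ot(1)$ with $K\ge L_2$. Its value is fixed in Section~\ref{sec:end}. With the variables $Y_k^*(s)$ of Lemma~\ref{lem:cone}(iv) for the pair $(e_i,v_w)$, define the {\it excess}
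\begin{align}
\Xi_k(w)=\int_{-2K}^{2K}\big(\Pr[Y_k^*(s)\in\Dcal_{k,w}]-1\{s>0\}\big)\,\dd s=\Ot(1).
\end{align}
It measures, in nats, how far the decoding set extends beyond the cone $\{T_k>\tau_k\}$. Split the decoding event according to whether $T_k-\tau_k$ is below $-2K$, above $2K$, or in between. Bound the three parts by~\eqref{eq:tail}, Lemma~\ref{lem:cone}(ii) and Lemma~\ref{lem:cone}(iv), respectively. This gives
\begin{align*}
\ssf_k(w)\le G_k(a_w,b_w;\tau_k)+\frac{\beta_k}{\sqrt n}\,\Xi_k(w)+\Ot(n^{-3/4}).
\end{align*}
Here $G_k=\Phi(z_k)+\Ot(n^{-1/4})$ by~\eqref{eq:normal}, and $\beta_k/\Phi(z_k)=\lambda_k/\kappa$ by~\eqref{eq:z}. Multiplying the two bounds and using~\eqref{eq:local},
\begin{align}
\ssf(w)\le1-\varepsilon+\frac{1-\varepsilon}{\kappa\sqrt n}\big(\lambda_1\Xi_1(w)+\lambda_2\Xi_2(w)\big)+\Ot(n^{-3/4}).
\label{eq:linear}
\end{align}
It remains to show that the weighted excess is negative on average.

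\subsection{Exchange Between the Two Receivers}
\label{sec:exchange}
Fix a cell $\Acal_i$. In this subsection $w$ is uniform on $\Acal_i$, spheres lie in $e_i^\perp$, and all estimates are uniform in $i$. Let $P_t^*$ be the law of $a^*e_i+b^*v_w+B_t$. By~\eqref{eq:local}, Cauchy--Schwarz, \eqref{eq:cell} and $|\Acal_i|\ge\ee^{-3L}M_1$, there is an $L_3=\Ot(1)$ with
\begin{align}
P_t^*(E)\le\ee^{L_3}Q_{u_i,t}(E)^{\theta/4},\qquad t\in[t_3,N_2].
\label{eq:star}
\end{align}
For $Y\sim P_{N_2}^*$, let $F_{i,r}$ be the density, with respect to $\sigma$, of the direction of $Y^\perp$ given $\|Y^\perp\|=r$. Let $\Omega_k$ be the direction of $Y_k^*(0)^\perp$. Let $\mu$ be the law of $r=\|Y_2^*(0)^\perp\|$, which depends on neither $i$ nor $w$. By Lemma~\ref{lem:cone}(iv), $\mu$ is at most $C$ times the law of $\|Y^\perp\|$, and $\Omega_2$ has density $F_{i,r}$ given $r$.

\paragraph{Regularity of the Directions}
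Under $Q_{u_i,N_2}$ the direction is uniform given $r$. So the event $\{F_{i,r}>\ee^{L_4}\}$ has probability at most $\ee^{-L_4}$ under that law. By~\eqref{eq:star}, its $P_{N_2}^*$-probability is at most $1/n$ for a suitable $L_4=\Ot(1)$ with $L_4\ge\ln n$. Let $\psi_{i,r}$ be $\ln F_{i,r}$ clipped to $[-L_4,L_4]$ and then shifted so that $\int\ee^{\psi_{i,r}}\dd\sigma=1$. Then
\begin{align}
|\psi_{i,r}|\le2L_4,\qquad \int\|F_{i,r}-\ee^{\psi_{i,r}}\|_{L^1(\sigma)}\,\mu(\dd r)\le C/n .
\label{eq:clip}
\end{align}

By~\eqref{eq:star}, $P_t^*[\ln(\dd P_t^*/\dd Q_{u_i,t})>s]\le\ee^{L_3-\theta s/4}$. Hence $D(P_{t_3}^*\|Q_{u_i,t_3})=\Ot(1)$. The derivative of $D(P_t^*\|Q_{u_i,t})$ in $t$ is minus half the relative Fisher information. The latter equals $\lambda(t)^{-2}\E\|m_t^*-u_i\|^2$, where $m_t^*$ is defined from $P_t^*$ as in Section~\ref{sec:centers}. It is nonincreasing, by the conditional expectation identity that precedes~\eqref{eq:mart}. So it is $\Ot(1)$ at $t=N_2$. Keeping only the derivatives along the direction of $Y^\perp$, on which $Q_{u_i,N_2}$ does not depend, we get
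\begin{align}
\int_{r^2\le2n\lambda_2}\Ecal_{i,r}\,\mu(\dd r)=\Ot(1),\qquad
\Ecal_{i,r}:=\frac1n\int\big\|\nabla\sqrt{F_{i,r}}\big\|^2\dd\sigma .
\label{eq:energy}
\end{align}
The excluded radii have exponentially small $\mu$-measure.

Let $\omega\sim\sigma$, and let $\omega_\vartheta$ run along a uniformly random great circle through $\omega$. At each $\vartheta$ the position and velocity have the same joint law. Cauchy--Schwarz along the circle therefore gives
\begin{align}
\E\sup_{0\le\vartheta\le\vartheta_0}\Big|\sqrt{F_{i,r}(\omega_\vartheta)}-\sqrt{F_{i,r}(\omega)}\Big|^2\le2\vartheta_0^2\,\Ecal_{i,r}.
\label{eq:osc}
\end{align}

\paragraph{A Weight for Receiver 1}
Let $\Kcal$ be the Markov operator of a step whose cosine is uniform on $[1-2n^{-1/4},1-n^{-1/4}]$. Put $\rho_0=\sqrt{\lambda_1/\lambda_2}$. Let $\Hcal$ be the Markov operator that moves $\omega$ to the direction of $\rho_0\|Z'\|\omega+\sqrt{1-\rho_0^2}\,Z$, where $Z,Z'$ are independent standard Gaussian vectors in $e_i^\perp$. Define
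\begin{align}
\bar\psi_i=\int\psi_{i,r}\,\mu(\dd r),\qquad g_i=\frac{\lambda_2}{\lambda_1}\,\Hcal\Kcal\bar\psi_i .
\end{align}
Extend $\Kcal\bar\psi_i$ so that it is constant along rays, and set $H(y)=\rho_0^{-2}\,\E[\Kcal\bar\psi_i(\rho_0y+\sqrt{1-\rho_0^2}\,Z)]$. Then $g_i(\omega)=\E H(\|Z'\|\omega)$. Jensen's inequality and the second inequality of (F3) give
\begin{align}
\int\ee^{g_i}\dd\sigma\le\E\ee^{H(Z')}\le\Big(\int\ee^{\Kcal\bar\psi_i}\dd\sigma\Big)^{\lambda_2/\lambda_1}\le1 .
\label{eq:mass}
\end{align}

By Bessel's inequality for the Hermite polynomials of degrees one and two, $\|\nabla H\|$ and the Hilbert--Schmidt norm of $\nabla^2H$ are $\Ot(1)$ everywhere. So the Laplacian of $H$ is $\Ot(\sqrt n)$. By (F2) and the heat equation, $\E|H(y+sZ)-H(y)|=\Ot(s+s^2\sqrt n)$ for all $y$ and $s>0$. Let $\omega'$ be a step of angle $\vartheta=O(n^{-1/2})$ from $\omega$, taken along the component of $Z$ orthogonal to $\omega$. Then $\|Z'\|\omega'$ is within mean distance $O(n^{-1/2})$ of $\|Z'\|(\omega+\vartheta Z/\sqrt n)$. Hence, uniformly in $\omega$,
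\begin{align}
g_i\ \text{is }\Ot(\sqrt n)\text{-Lipschitz},\qquad \E|g_i(\omega')-g_i(\omega)|=\Ot(n^{-1/2}).
\label{eq:smooth}
\end{align}

\paragraph{The Exchange Identity}
We claim that
\begin{align}
\lambda_2\,\E\psi_{i,r}(\Omega_2)=\lambda_1\,\E g_i(\Omega_1)+o(1).
\label{eq:exchange}
\end{align}
By~\eqref{eq:osc} and Cauchy--Schwarz, $\|\Kcal F_{i,r}-F_{i,r}\|_{L^1(\sigma)}\le Cn^{-1/8}\sqrt{\Ecal_{i,r}}$. The operator $\Kcal$ is symmetric. So~\eqref{eq:clip} and~\eqref{eq:energy} give $\E\psi_{i,r}(\Omega_2)=\E\Kcal\psi_{i,r}(\Omega_2)+o(1)$.

Put $\rho^*=\sqrt{S/\lambda_2}$. Take a point that is uniform subject to having cosine $\rho=\rho^*+\Ot(n^{-1/2})$ with $v_w$, and move it by $\Kcal$. The resulting law is invariant under the rotations that fix $v_w$. Its cosine with $v_w$ is
\begin{align*}
\rho\rho'+\xi\sqrt{(1-\rho^2)(1-\rho'^2)},
\end{align*}
where $\rho'$ is the cosine of the step and $\xi$ is one coordinate of an independent uniform unit vector. With probability $1-O(1/n)$ we have $\xi=\Ot(n^{-1/2})$. For such $\xi$, this function of $\rho'$ is within $\Ot(n^{-1/2})$ of $\rho^*\rho'$ and has derivative $\rho^*+\Ot(n^{-3/8})$. Since $\rho'$ is uniform on an interval of length $n^{-1/4}$, the resulting law is within total variation $\Ot(n^{-1/4})$ of a law $\Pi_w$ that does not depend on $\rho$.

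Given $w$ and $r$, the law of $\Omega_2$ is invariant under the rotations that fix $v_w$. The same is true, given $w$, of the point obtained by moving $\Omega_1$ by $\Hcal$. We have $\ip{v_w}{\Omega_1}=\sqrt{S/\lambda_1}+O(n^{-1/2})$ and $\rho_0\sqrt{S/\lambda_1}=\rho^*$. By Gaussian concentration and the last claim of Lemma~\ref{lem:cone}(iv), both points have cosine $\rho^*+\Ot(n^{-1/2})$ with $v_w$, with probability $1-O(1/n)$. So both $\E\Kcal\psi_{i,r}(\Omega_2)$ and $\E\Hcal\Kcal\bar\psi_i(\Omega_1)$ equal $\E\int\bar\psi_i\,\dd\Pi_w+o(1)$. This proves~\eqref{eq:exchange}.

\subsection{End of the Proof}
\label{sec:end}
We apply Lemma~\ref{lem:euler} once for each receiver. The threshold functions $h$ used below are within $\Ot(1)$ of $\tau_k$ and do not depend on $K$. Fix $K$ so large that $|h-\tau_k|\le K$. For fixed $\omega$, let $\chi(T)$ be the indicator of a decoding set along the meridian through $\omega$. Then
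\begin{align}
\int_{-2K}^{2K}\big(\chi(\tau_k+s)-1\{s>0\}\big)\dd s\le\tau_k-h(\omega)+\int_{-3K}^{K}\big(\chi(h(\omega)+s)-1\{s>0\}\big)\dd s .
\label{eq:shift}
\end{align}
Indeed, moving the jump of the step function from $\tau_k$ to $h(\omega)$ produces the term $\tau_k-h(\omega)$. The change of range then adds nonnegative values on the left and drops nonpositive values on the right.

\paragraph{Receiver 1}
Fix a cell $\Acal_i$. The coordinates $(y_0,R)=(\ip{e_i}{y},\|y^\perp\|)$ of $Y_1^*(s)$ have a law that depends on neither $w$ nor $s$. Given them, $\omega(v_w,y^\perp)$ is uniform. Fix $(y_0,R)$ and work on the unit sphere of $e_i^\perp$, with $g=g_i$. Index the family by $w\in\Acal_i$, with equal weights, axes $v_w$, and the disjoint sets $\{y:y_0e_i+Ry\in\Dcal_{1,w}\}$. Let $y_w(\omega)$ be the point with coordinates $(\tau_1,\omega)$ about $v_w$, and put
\begin{align*}
h_w(\omega)=\ln|\Acal_i|+g_i(y_w(\omega)).
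\end{align*}
A point with coordinates $(T,\omega)$ and $|T-\tau_1|\le4K$ is within distance $\Ot(1/n)$ of $y_w(\omega)$. So~\eqref{eq:smooth} gives (H1), with uniform measures $\mu_w$, and it also gives (H2). The mass condition is~\eqref{eq:mass}. Lemma~\ref{lem:euler} applies along every sequence of choices of $(i,y_0,R)$, so its conclusion is uniform in them. By~\eqref{eq:shift},
\begin{align}
\frac1{|\Acal_i|}\sum_{w\in\Acal_i}\Xi_1(w)\le\tau_1-\gE-\ln|\Acal_i|-\E g_i(\Omega_1)+o(1).
\label{eq:rx1}
\end{align}

\paragraph{Receiver 2}
The norm $R$ of $Y_2^*(s)$ is a fixed multiple of $r$. By~\eqref{eq:clip} and~\eqref{eq:energy}, outside a set of radii of $\mu$-measure $\Ot(n^{-1/2})$,
\begin{align}
\sum_i\pi_i\|F_{i,r}-\ee^{\psi_{i,r}}\|_{L^1(\sigma)}\le n^{-1/2},\qquad \sum_i\pi_i\Ecal_{i,r}\le n^{1/2}.
\label{eq:radii}
\end{align}
Fix such a radius and work on the unit sphere of $\R^n$, with $g=0$. Index the family by the cells, with weights $\pi_i$, axes $e_i$, the disjoint sets $\{y:Ry\in\Bcal_i\}$, and
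\begin{align*}
h_i(\omega)=-\ln\pi_i-\psi_{i,r}(\omega).
\end{align*}
Then (H1) holds exactly, with $\mu_i=\ee^{\psi_{i,r}}\sigma$.

To check (H2), note that by~\eqref{eq:radii} the law of $(i,\omega)$ is within total variation $o(1)$ of $\pi_iF_{i,r}\sigma$. A step of angle $O(n^{-1/2})$ from $y$ moves $\omega(e_i,y)$ by an angle $O(n^{-1/2})$ along a uniformly random great circle. Under $F_{i,r}\sigma$, the left side of~\eqref{eq:osc} is the mean of $\sup_\vartheta|\sqrt{F_{i,r}(\omega_\vartheta)/F_{i,r}(\omega)}-1|^2$. So by~\eqref{eq:radii}, the step changes $\ln F_{i,r}$, and hence $h_i$, by $o(1)$ in probability.

All integrands in~\eqref{eq:shift} integrate to $\Ot(1)$. So the excluded radii, and the replacement of $F_{i,r}\sigma$ by $\mu_i$, cost $o(1)$. Lemma~\ref{lem:euler} and~\eqref{eq:shift} give
\begin{align}
\frac1{|\Acal'|}\sum_{w\in\Acal'}\Xi_2(w)\le\tau_2-\gE+\sum_i\pi_i\big(\ln\pi_i+\E\psi_{i,r}(\Omega_2)\big)+o(1).
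\label{eq:rx2}
\end{align}

\paragraph{Combining the Bounds}
Average~\eqref{eq:rx1} with weights $\pi_i$, multiply by $\lambda_1$, and add $\lambda_2$ times~\eqref{eq:rx2}. The terms in $g_i$ and $\psi_{i,r}$ cancel by~\eqref{eq:exchange}. Use~\eqref{eq:M} and $\ln\pi_i=\ln|\Acal_i|-\ln M_1M_2+o(1)$ to obtain
\begin{align*}
\frac1{|\Acal'|}\sum_{w\in\Acal'}\big(\lambda_1\Xi_1(w)+\lambda_2\Xi_2(w)\big)
\le-(\lambda_1+\lambda_2)\delta-(\lambda_2-\lambda_1)\sum_i\pi_i\ln\frac{M_1}{|\Acal_i|}+o(1).
\end{align*}
The last sum is nonnegative, and $\lambda_2>\lambda_1$. By~\eqref{eq:linear}, the average of $\ssf$ over $\Acal'$ is at most $1-\varepsilon-c/\sqrt n$ for large $n$. This contradicts~\eqref{eq:discard} and proves Theorem~\ref{thm:main}(b). \hfill$\blacksquare$

\section{Achievable Bound Proof}
\label{sec:ach}
We use the notation of Section~\ref{sec:setup}, with the original three messages.

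\paragraph{Code Construction}
The ensemble is that of~\cite{ST,TSSD}, without rate splitting. For each $(w_0,w_2)$, draw an independent uniform unit vector $e(w_0,w_2)$. For each $w_1$, draw an independent uniform unit vector $v(w_0,w_1,w_2)$ orthogonal to it. The codeword $a^*e+b^*v$ has squared norm $nP$.

\paragraph{Decoders}
Each receiver selects the axis $e$ that has the largest inner product with its output. Receiver~1 then selects, among the vectors $v$ attached to that axis, the one that has the largest inner product with $Y_1$.

\paragraph{Performance Analysis}
For the transmitted axis, $T(e,Y_1)/n$ concentrates with exponential tails at $\frac12\ln((P+N_1)/\lambda_1)$. This exceeds $\Csf_2$ because $N_1<N_2$. For a wrong axis the statistic is standard exponential. By the union bound, receiver~1 selects a wrong axis with probability at most $\ee^{-cn}$.

Put $\bar M_k=\lfloor\ee^{\Lambda_k-\delta}\rfloor$. The true statistic $T_k$ competes with at most $\bar M_k-1$ independent standard exponential variables. For $k=1$ these come from the other vectors $v$ of the true axis, and for $k=2$ from the other axes. Given the transmitted pair $(e,v)$, the two competitions are independent and their laws do not depend on that pair. So the average success probability is at least
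\begin{align*}
\prod_k\E\,G_k(a^*,b^*;T_k')-\ee^{-cn},
\end{align*}
where $T_k'$ is the maximum of $\bar M_k-1$ independent standard exponential variables. This maximum has mean $\ln\bar M_k+\gE+o(1)$ and variance at most $\pi^2/6$. By Lemma~\ref{lem:cone}(i), $s=T_k'-\tau_k$ has mean $-\delta+o(1)$ and a bounded second moment. Apply Lemma~\ref{lem:cone}(ii) with $\Delta=0$. The event $|s|>\sqrt n$ contributes $O(1/n)$, and so
\begin{align*}
\E\,G_k(a^*,b^*;T_k')=\Phi(z_k)+\frac{\beta_k\delta+o(1)}{\sqrt n}.
\end{align*}
The average success probability therefore exceeds $1-\varepsilon$ for large $n$, uniformly in $\alpha\in\Ical$. Some code in the ensemble does at least as well, which proves Theorem~\ref{thm:main}(a). \hfill$\blacksquare$

\section{Conclusions}
For the two-user scalar Gaussian BC with unequal SNRs, independent noises and a fixed global error probability, we found the optimal message sizes up to a factor $1+o(1)$, away from the ends of the boundary. Random spherical superposition codes attain them. The proof does not cover equal SNRs, a vanishing rate in either layer, correlated noises, per-user error constraints or more than two users. It also gives no explicit value of $n_0$. The case of equal or nearly equal SNRs is of particular interest, since that is where~\cite{TSSD} finds rate splitting most useful.

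\appendix

{\bf Standard inequalities.} Below, $Z$ is a standard Gaussian vector and $J(Y)$ is the Fisher information of a random vector $Y\in\R^n$ with a smooth density and a finite second moment.
\begin{itemize}
\item[(F1)] (de Bruijn, Stam, entropy power~\cite{DCT}.) We have $\frac{\dd}{\dd t}h(Y+B_t)=\frac12J(Y+B_t)$, \ $h(Y)\ge\frac n2\ln(2\pi\ee n/J(Y))$, and $\ee^{2h(Y+B_t)/n}\ge\ee^{2h(Y)/n}+2\pi\ee t$.
\item[(F2)] (Poincar\'e, logarithmic Sobolev~\cite{BGL}.) We have $\Var F(Z)\le\E\|\nabla F(Z)\|^2$. For $Q=\Ncal(u,\lambda I_n)$ and $Y$ with density $f$, we have $D(f\|Q)\le\frac\lambda2\E\|\nabla\ln(f/Q)(Y)\|^2$.
\item[(F3)] (Maximal correlation, hypercontractivity~\cite{BGL}, reverse hypercontractivity~\cite{Borell}.) Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0<\rho<1$. Then
\begin{gather*}
\Var\,\E[F(Z')|Z]\le\rho^2\,\Var F(Z'),\qquad
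\E\exp\big(\rho^{-2}\E[F(Z')|Z]\big)\le\big(\E\ee^{F(Z')}\big)^{1/\rho^2},\\
\Pr[Z\in E,Z'\in E']\ge\big(\Pr[Z\in E]\Pr[Z'\in E']\big)^{1/(1-\rho)}.
\end{gather*}
\item[(F4)] (I-MMSE~\cite{GSV}.) If $V$ is square integrable and independent of $Z$, then $\E\|V-\E[V|V+Z]\|^2\le2I(V;V+Z)$.
\item[(F5)] (Stein's method~\cite{Chatterjee,NP}.) Let $F$ be smooth with a gradient of polynomial growth, let $Z'$ be an independent copy of $Z$, and put
\begin{align*}
\Theta=\Big\langle\nabla F(Z),\int_0^1\E\big[\nabla F(sZ+\sqrt{1-s^2}Z')\,\big|\,Z\big]\dd s\Big\rangle .
\end{align*}
For every $v>0$, the Kolmogorov distance between $F(Z)-\E F(Z)$ and $\Ncal(0,v)$ is at most $2\E|\Theta-v|/v$.
\end{itemize}

\begin{lem}[Cone statistics]
\label{lem:cone}
In the setting of Section~\ref{sec:setup}, let $\Delta=\|(a-a^*,b-b^*)\|$. Uniformly in $\alpha\in\Ical$, the following hold.
\begin{itemize}
\item[(i)] $\tau_k=\Lambda_k(n,\alpha)+\gE+o(1)$.
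\item[(ii)] If $\Delta=O(1)$ and $|s|\le\sqrt n$, then
\begin{align*}
G_k(a,b;\tau_k+s)=G_k(a,b;\tau_k)-\frac{\beta_ks}{\sqrt n}+O\Big(\frac{|s|\Delta}{\sqrt n}+\frac{1+s^2}{n}\Big).
\end{align*}
\item[(iii)] If $a^2+b^2\le nP$ and $G_k(a,b;\tau_k-\sqrt n)\ge(1-\varepsilon)/2$ for $k=1,2$, then $\Delta=O(1)$ and
$\prod_kG_k(a,b;\tau_k)\le1-\varepsilon-c\Delta^2+C/n$.
\item[(iv)] Use the coordinates $(\|y\|,T(e,y),\omega(e,y))$ for $k=2$, and $(\ip{e}{y},\|y^\perp\|,T(v,y^\perp),\omega(v,y^\perp))$ for $k=1$. Draw $a^*e+b^*v+Z_k$ conditionally on $T_k=\tau_k$. Let $Y_k^*(s)$ be the point obtained by changing its $T$ coordinate to $\tau_k+s$. If $\Delta=\Ot(n^{-1/4})$ and $K=\Ot(1)$, then for the input $ae+bv$ and every Borel set $\Dcal$,
\begin{align*}
\Pr[Y_k\in\Dcal,\,|T_k-\tau_k|\le2K]\le\frac{\beta_k}{\sqrt n}\int_{-2K}^{2K}\Pr[Y_k^*(s)\in\Dcal]\,\dd s+\Ot(n^{-3/4}).
\end{align*}
The law of $Y_2^*(0)^\perp$ has a density with respect to that of $b^*v+Z_2^\perp$ which is at most $C$ and depends only on the norm.
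\end{itemize}
\end{lem}

{\bf Proof of Lemma~\ref{lem:cone}.}
One coordinate of a uniform unit vector has density proportional to $(1-\rho^2)^{(d-3)/2}$. Integration by parts gives, as in~\cite{Shannon} and uniformly on compact subsets of $(0,1)$,
\begin{align}
\ell_d(\rho)=-\frac{d-1}2\ln(1-\rho^2)+\frac12\ln(2\pi d\rho^2)+O(1/d),\qquad
\ell_d'(\rho)=\frac{d\rho}{1-\rho^2}+O(1).
\label{eq:ell}
\end{align}

(i) Scale the noise to unit variance and drop the index $k$. In this part, $x=1/p-1$, $y=1/q-1$ and $d=n+k-2$. The output coordinate along the axis is $\sqrt{n(y-x)}+Z$. The remaining coordinates have squared norm $r^2=(\sqrt{nx}+Z')^2+\chi^2_{d-2}$. Here $Z,Z'$ are standard normal and all three variables are independent. Let $\zeta$ be the standardized chi-square variable, and put
\begin{align*}
H=\frac12\ln\Big(1+\frac{(\sqrt{n(y-x)}+Z)^2}{r^2}\Big),\qquad U_x=2\sqrt xZ'+\sqrt2\zeta,\qquad U_y=U_x+2\sqrt{y-x}\,Z .
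\end{align*}
The event $|Z|,|Z'|,|\zeta|\le\ln n$ has probability $1-O(1/n)$. On it, \eqref{eq:ell} and Taylor's formula give, with errors $\Ot(n^{-1/2})$,
\begin{gather*}
T\approx nH-(n-d+1)\Csf+\tfrac12\ln(2\pi nj/p),\qquad nH\approx n\Csf+\sqrt n\,H_1+H_2,\\
H_1=\frac{qU_y-pU_x}2,\qquad H_2=\frac{qZ^2-jZ'^2+j(n-d+2)}2+\frac{p^2U_x^2-q^2U_y^2}4 .
\end{gather*}
The variable $H_1$ has variance $\Vsf$, third cumulant $-j^3/\sqrt{d-2}$, and a nonzero coefficient of $Z$. Solve for $Z$ and integrate it out first. Then use the one-term Edgeworth expansion for $\zeta$~\cite{Petrov}. This shows that the upper $\Phi(z)$-quantile of $\sqrt nH_1+H_2$ is
\begin{align}
-\sqrt{n\Vsf}\,z+\E_0\big[H_2\,\big|\,H_1=-\sqrt{\Vsf}z\big]-\frac{j^3(z^2-1)}{6\Vsf}+o(1),
\label{eq:CF}
\end{align}
where $\E_0$ treats $\zeta$ as standard normal. Any centered linear form $V$ satisfies
\begin{align*}
\E_0\big[V^2\,\big|\,H_1=-\sqrt{\Vsf}z\big]=\E_0V^2+\mathrm{Cov}(V,H_1)^2(z^2-1)/\Vsf .
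\end{align*}
The covariances of $Z$, $Z'$, $pU_x$, $qU_y$ with $H_1$ are $q\sqrt{y-x}$, $-j\sqrt x$, $-j(2-p)$, $qj$. So the coefficient of $z^2-1$ in~\eqref{eq:CF} is
\begin{align*}
\frac1{\Vsf}\Big[\frac{q^3(y-x)-j^3x}2+\frac{j^2((2-p)^2-q^2)}4-\frac{j^3}6\Big]=\Bsf .
\end{align*}
Also $\E_0H_2=\frac12\big(q+j(n-d+3-p-q)\big)$. Collecting the terms proves (i).

(ii) and (iii). Let $\eta_k(\tau)$ be the cotangent of the half-angle of the cone $\{T_k>\tau\}$. Put $r_1^2=N_1\chi^2_{n-2}$ and $r_2^2=(b+\sqrt{N_2}Z')^2+N_2\chi^2_{n-2}$. Integrating out the noise along the axis gives
\begin{align}
G_1(a,b;\tau)=\E\,\Phi\Big(\frac{b-\eta_1(\tau)r_1}{\sqrt{N_1}}\Big),\qquad
G_2(a,b;\tau)=\E\,\Phi\Big(\frac{a-\eta_2(\tau)r_2}{\sqrt{N_2}}\Big).
\label{eq:G}
\end{align}
Let $\tau=\tau_k+s$ with $|s|\le\sqrt n$. By (i) and~\eqref{eq:ell}, up to errors $O(n^{-1/2})$, we have $\eta_1=\sqrt{S/N_1}$, $\eta_2=\sqrt{(P-S)/\lambda_2}$ and $n\eta_k'=(1+\eta_k^2)/\eta_k$.

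Suppose $\Delta=O(1)$. Up to $O(n^{-1/2})$ in $L^2$, each argument of $\Phi$ in~\eqref{eq:G} is an affine function of $a-a^*$, $b-b^*$, $s/\sqrt n$, $Z'$ and the standardized chi-square variable. Its derivatives in the first three of these equal the affine coefficients, to the same accuracy. The standardized chi-square variable is within Wasserstein distance $O(n^{-1/2})$ of a standard normal one. Carrying out the Gaussian integral gives
\begin{align}
G_k(a,b;\tau_k+s)=\Phi\Big(z_k+l_k-\frac s{\sqrt{n\Vsf_k}}\Big)+O(n^{-1/2}),
\label{eq:normal}
\end{align}
where
\begin{align*}
l_1=\frac{b^*(b-b^*)}{\lambda_1\sqrt{n\Vsf_1}},\qquad
l_2=\frac{a^*(a-a^*)+b^*(b-b^*)}{(P+N_2)\sqrt{n\Vsf_2}}-\frac{b^*(b-b^*)}{\lambda_2\sqrt{n\Vsf_2}} .
\end{align*}
The error term in~\eqref{eq:normal} vanishes at $\Delta=s=0$, and its derivatives in $(a,b,s/\sqrt n)$ are also $O(n^{-1/2})$. Integrating the derivative in $s$ proves (ii).

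For (iii), note that $r_1$ and $r_2$ are within $O(1)$ in $L^2$ of $\sqrt{nN_1}$ and $\sqrt{b^2+nN_2}$. So the hypothesis and~\eqref{eq:G} force $b\ge b^*-C$, and then $a\ge a^*-C$. The power constraint now gives $\Delta=O(1)$. By Cauchy--Schwarz, it also gives
\begin{align*}
\sum_k\lambda_k\sqrt{\Vsf_k}\,l_k=\frac{\lambda_2\,(a^*a+b^*b-nP)}{(P+N_2)\sqrt n}\le0 .
\end{align*}
The function $\ln\Phi$ is strongly concave on bounded sets, and $l_1^2+l_2^2\ge c\Delta^2$. With~\eqref{eq:z}, this yields $\prod_k\Phi(z_k+l_k)\le1-\varepsilon-c\Delta^2$. At $s=0$ the error in~\eqref{eq:normal} is $O(\Delta/\sqrt n)$, which changes the product by at most $\frac c2\Delta^2+C/n$.

(iv) Outside an event of probability $O(1/n)$, the likelihood ratio between the inputs $ae+bv$ and $a^*e+b^*v$ is $1+\Ot(n^{-1/4})$. By (ii), the window has probability $\Ot(n^{-1/2})$. So it suffices to take $\Delta=0$.

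Let $R$ be the norm coordinate and $\vartheta$ the angle to the axis. By~\eqref{eq:ell}, $\dd\vartheta/\dd T=-n^{-1}\tan\vartheta+O(n^{-2})$. The log-density of the coordinates depends on $T$ only through
\begin{align*}
-T+\frac{Rb^*\cos\vartheta}{N_1}\quad(k=1),\qquad
-T+\frac{R\,(a^*\cos\vartheta+b^*\ip{v}{\omega}\sin\vartheta)}{N_2}\quad(k=2).
\end{align*}
The following values hold in the window up to $\Ot(n^{-1/2})$, outside a set of $(R,\omega)$ of probability $O(1/n)$. For $k=1$, $R^2/n=\lambda_1$ and $\cos^2\vartheta=S/\lambda_1$. For $k=2$, $R^2/n=P+N_2$, $\sin^2\vartheta=\lambda_2/(P+N_2)$ and $\ip{v}{\omega}=\sqrt{S/\lambda_2}$. Substituting them shows that both expressions have derivative $\Ot(n^{-1/2})$ in $T$. So across the window the joint density equals its value at $T=\tau_k$, up to a factor $1+\Ot(n^{-1/2})$. By~\eqref{eq:normal}, $T_k$ has density $\beta_k/\sqrt n+O(1/n)$ at $\tau_k$. This proves the inequality.

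Given $Y_2^\perp$ with norm $r$, the density of $T_2$ at $\tau_2$ is $N_2^{-1/2}\eta_2'\,r\,\varphi((a^*-\eta_2r)/\sqrt{N_2})\le C/\sqrt n$. Bayes' rule gives the last claim. \hfill$\blacksquare$

\begin{lem}[Rare half-spaces]
\label{lem:half}
For every $\eta>0$ there is a $b$ with the following property. Let $Z$ be a standard Gaussian vector of any dimension. For any finite family of unit vectors $n_i$ and levels $b_i\ge b$,
\begin{align*}
\Pr\big[\ip{n_i}{Z}\ge b_i\text{ for some }i\big]\le1-\ee^{-\Sigma}+\eta,\qquad \Sigma=\sum_i\Qsf(b_i).
\end{align*}
\end{lem}

{\bf Proof of Lemma~\ref{lem:half}.}
We may assume $\Sigma\le\ln(1/\eta)$ and $b\ge1$. Let $H_i$ be the $i$th event and $\rho_{il}=\ip{n_i}{n_l}$. Write $Z=\sqrt{1-u}\,Z_0+\sqrt u\,Z'$, with $Z_0,Z'$ independent standard Gaussian vectors and $0<u\le\frac12$. Put $P_i=\Pr[H_i|Z_0]$.

Let $\varphi_\rho$ be the standard bivariate normal density with correlation $\rho$. By Plackett's identity~\cite{Plackett}, the derivative of a normal orthant probability in one correlation is $\varphi_\rho$, evaluated at the two thresholds, times a conditional probability. In two dimensions that probability is $1$. Given $Z_0$, interpolate linearly between the identity matrix and $(\rho_{il})$. Drop the terms with $\rho_{il}\ge0$, and bound the conditional probabilities in the others by $1$. This gives
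\begin{align*}
\Pr[\text{no }H_i|Z_0]\ge\prod_i(1-P_i)-\sum_{i<l:\,\rho_{il}<0}\big(P_iP_l-\Pr[H_i\cap H_l|Z_0]\big).
\end{align*}
For $\rho\le0$ we have $\varphi_\rho(b_i,b_l)\le\varphi(b_i)\varphi(b_l)\ee^{-|\rho|b_ib_l}/\sqrt{1-\rho^2}$. Also $\varphi(x)\le2x\Qsf(x)$ for $x\ge1$. So the term with indices $(i,l)$ has mean
\begin{align*}
\int_{\rho_{il}}^{(1-u)\rho_{il}}\varphi_\rho(b_i,b_l)\,\dd\rho\le2\sqrt u\,|\rho_{il}|\,\ee^{-|\rho_{il}|b_ib_l/2}\varphi(b_i)\varphi(b_l)\le8\sqrt u\,\Qsf(b_i)\Qsf(b_l).
\end{align*}
Next, $\prod_i(1-P_i)\ge\ee^{-\sum_iP_i}-\sum_iP_i^2$. The mean $\E P_i^2$ is the probability that two standard normal variables with correlation $1-u$ both exceed $b_i$. Considering their sum, it is at most $\Qsf(b_i\sqrt{2/(2-u)})$. By Jensen's inequality,
\begin{align*}
\Pr[\text{no }H_i]\ge\ee^{-\Sigma}-4\sqrt u\,\Sigma^2-\Sigma\,\sup_{x\ge b}\frac{\Qsf(x\sqrt{2/(2-u)})}{\Qsf(x)} .
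\end{align*}
Choose $u$ small, and then $b$ large. \hfill$\blacksquare$

\begin{lem}[Loss of Euler's constant]
\label{lem:euler}
For each $d$ in a sequence tending to infinity, let $\nu=\ee^g\sigma$ be a measure of mass at most $1$ on the unit sphere of $\R^d$. Consider a finite family of weights $\pi_i>0$ that sum to $1$, unit vectors $e_i$, disjoint Borel sets $\Dcal_i$, and Borel functions $h_i$ on the unit sphere of $e_i^\perp$. Assume that $h_i(\omega)/d$ converges to a positive constant, uniformly in $i$ and $\omega$. Put $s_i(y)=T(e_i,y)-h_i(\omega(e_i,y))$, and let $y_i(s,\omega)$ be the point with $s_i=s$ and $\omega(e_i,\cdot)=\omega$. Let $K\to\infty$ with $K=o(d)$, and assume the following.
\begin{itemize}
\item[(H1)] On $\{|s_i|\le3K\}$, the measure $\nu$ equals $(1+o(1))\,\pi_i\ee^{-s}\dd s\,\mu_i(\dd\omega)$ in the coordinates $(s,\omega)$, uniformly. Here the $\mu_i$ are probability measures.
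\item[(H2)] Fix any $s\in\R$ and any sequence $\vartheta=O(d^{-1/2})$. Let $(i,y)$ have law proportional to $1\{s\le s_i(y)\le K\}\nu(\dd y)$. Then a step of angle $\vartheta$ from $y$ changes $g$ and $h_i(\omega(e_i,\cdot))$ by $o(1)$ in probability.
\end{itemize}
Then $\phi(s)=\sum_i\pi_i\,\mu_i\{\omega:y_i(s,\omega)\in\Dcal_i\}$ satisfies
\begin{align*}
\limsup_{d\to\infty}\int_{-3K}^K\big(\phi(s)-1\{s>0\}\big)\dd s\le-\gE .
\end{align*}
\end{lem}

{\bf Proof of Lemma~\ref{lem:euler}.}
Fix $s$ and let $E_i=\{s\le s_i\le K\}$. By (H1), $\sum_i\nu(E_i)\to\ee^{-s}$. We first show that
\begin{align}
\limsup_{d\to\infty}\nu\Big(\bigcup_iE_i\Big)\le1-\exp(-\ee^{-s}).
\label{eq:cover}
\end{align}
Define $\rho_i(y)$ by $\ell_d(\rho_i(y))=s+h_i(\omega(e_i,y))$. These functions converge uniformly to a constant $\rho\in(0,1)$. Put $\bar\rho=\sqrt{1-\rho^2}$ and $x_i(y)=d\,(\ip{e_i}{y}-\rho_i(y))$. By~\eqref{eq:ell},
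\begin{align}
s_i(y)-s=\big(\rho/\bar\rho^2+o(1)\big)\,x_i(y)\quad\text{whenever either side is }o(d).
\label{eq:sx}
\end{align}

For a constant $a>0$, consider the kernel that moves $y$ to the direction of $y+aZ/d$, where $Z$ is standard Gaussian in $y^\perp$. It commutes with rotations, so it is symmetric with respect to $\sigma$. Draw $(i,y)$ as in (H2). Move $y$ to $y_0$ by the kernel, and then move $y_0$ to $\tilde y$. Both $y_0$ and $\tilde y$ are steps from $y$. Their angles are of order $d^{-1/2}$ in probability, and each angle is independent of $(i,y)$ and of the direction of its step. Since (H2) holds for every sequence of angles, it holds uniformly for $\vartheta\le Cd^{-1/2}$. So the values of $g$ at the three points differ by $o_P(1)$, and so do those of $d\rho_i$.

For $y'\in\{y,\tilde y\}$, write $y'$ as the direction of $y_0+aZ(y')/d$ with $Z(y')\perp y_0$. In both cases $\|Z(y')\|^2/d\to1$ in probability. Let $n_i$ be the direction of the component of $e_i$ orthogonal to $y_0$. Then
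\begin{align*}
\ip{e_i}{y'}\sqrt{1+a^2\|Z(y')\|^2/d^2}=\ip{e_i}{y_0}+\frac ad\sqrt{1-\ip{e_i}{y_0}^2}\;\ip{n_i}{Z(y')} .
\end{align*}
The same identity with $y$ as base point gives $x_i(y_0)=x_i(y)+a\bar\rho\,\zeta-\rho a^2/2+o_P(1)$, where $\zeta$ is standard normal. By (H1) and~\eqref{eq:sx}, $x_i(y)$ is tight, and its law does not depend on $a$. Hence
\begin{align}
\frac{x_i(y')}{a\bar\rho}=\ip{n_i}{Z(y')}-b_i+o_P(1),\qquad
b_i:=\frac{\rho a^2/2-x_i(y_0)}{a\bar\rho}=\frac{a\rho}{\bar\rho}-\zeta-\frac{x_i(y)}{a\bar\rho}+o_P(1).
\label{eq:flat}
\end{align}
Note that $n_i$ and $b_i$ are functions of $(i,y_0)$. Given $\eta>0$, take $b$ from Lemma~\ref{lem:half}. By~\eqref{eq:flat}, we can fix $a$, and then $b'$, so that $b+1\le b_i\le b'$ with probability at least $1-\eta$ for large $d$.

Let $\delta_d\to0$. Call $y'$ {\it good} for $(i,y_0)$ if both $|g(y')-g(y_0)|$ and the absolute error in the first part of~\eqref{eq:flat} are at most $\delta_d$. Call $i$ {\it regular} at $y_0$ if $b+1\le b_i\le b'$ and $\tilde y$ is good with conditional probability at least $1-\delta_d$. If $\delta_d$ decays slowly enough, then with probability at least $1-\eta-o(1)$ the index $i$ is regular and $y$ is good.

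Let $H_i=\{z\perp y_0:\ip{n_i}{z}\ge b_i-\delta_d\}$. A good point $y\in E_i$ has $x_i(y)\ge0$, so $Z(y)\in H_i$. By the symmetry of the kernel,
\begin{align}
\nu\Big(\bigcup_iE_i\Big)\le\ee^{\delta_d}\int\Pr\big[Z\in H_i\text{ for some }i\text{ regular at }y_0\big]\,\nu(\dd y_0)+\eta\,\ee^{-s}+o(1),
\label{eq:union}
\end{align}
where $Z$ is standard Gaussian in $y_0^\perp$.

Conversely, let $i$ be regular at $y_0$. If $\tilde y$ is good and $\delta_d\le\ip{n_i}{Z(\tilde y)}-b_i\le\sqrt K$, then $\tilde y\in E_i$ by~\eqref{eq:sx}. Since $b_i\le b'$, it follows that
\begin{align*}
\E\big[\ee^{g(\tilde y)}1\{\tilde y\in E_i\}\,\big|\,i,y_0\big]\ge(1-o(1))\,\ee^{g(y_0)}\,\Qsf(b_i-\delta_d),
\end{align*}
uniformly. Let $\Sigma(y_0)$ be the sum of $\Qsf(b_i-\delta_d)$ over the indices that are regular at $y_0$. Summing over these and integrating over $y_0\sim\sigma$ gives $\int\Sigma\,\dd\nu\le\ee^{-s}+o(1)$. Apply Lemma~\ref{lem:half} in~\eqref{eq:union}. Then apply Jensen's inequality to the concave function $1-\ee^{-\Sigma}$, which is allowed because it vanishes at $0$ and $\nu$ has mass at most $1$. Letting $\eta\to0$ proves~\eqref{eq:cover}.

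Now put $V(s)=\int_s^K\phi(u)\ee^{-u}\dd u$ for $-3K\le s\le K$. By (H1), $V(s)=(1+o(1))\sum_i\nu(\Dcal_i\cap\{s\le s_i\le K\})$. The sets $\Dcal_i$ are disjoint. So $V\le1+o(1)$ uniformly, and $\limsup V(s)\le1-\exp(-\ee^{-s})$ for each fixed $s$, by~\eqref{eq:cover}. Fix $s_0>0$. For $s\ge s_0$ we have $\phi(s)-1\le(\phi(s)-1)\ee^{s_0-s}$. Using this on $[s_0,K]$ and integrating by parts on $[-3K,s_0]$, we get
\begin{align*}
\int_{-3K}^K\big(\phi(s)-1\{s>0\}\big)\dd s\le\int_{-3K}^{s_0}\ee^sV(s)\,\dd s-s_0-1+o(1).
\end{align*}
Put $x_0=\ee^{-s_0}$. By the reverse Fatou lemma, the upper limit of the right side is at most
\begin{align*}
\int_{x_0}^\infty\frac{1-\ee^{-x}}{x^2}\,\dd x+\ln x_0-1=\frac{1-\ee^{-x_0}}{x_0}-1+\int_{x_0}^\infty\frac{\ee^{-x}}x\,\dd x+\ln x_0 .
\end{align*}
This tends to $-\gE$ as $x_0\to0$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Hayashi} M. Hayashi, ``Information spectrum approach to second-order coding rate in channel coding,'' {\it IEEE Trans. Inf. Theory}, vol.~55, 2009.
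\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' {\it IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{TT} V. Y. F. Tan and M. Tomamichel, ``The third-order term in the normal approximation for the AWGN channel,'' arXiv:1311.2337.
\bibitem{YKE} R. C. Yavas, V. Kostina and M. Effros, ``Third-order analysis of channel coding in the small-to-moderate deviations regime,'' arXiv:2203.01418.
\bibitem{Cover} T. M. Cover, ``Broadcast channels,'' {\it IEEE Trans. Inf. Theory}, vol.~18, 1972.
\bibitem{Bergmans} P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' {\it IEEE Trans. Inf. Theory}, vol.~20, 1974.
\bibitem{TSSD} D. Tuninetti, P. Sheldon, B. Smida and N. Devroye, ``On second order rate regions for the static scalar Gaussian broadcast channel,'' arXiv:2209.15050.
\bibitem{ST} J. Scarlett and V. Y. F. Tan, ``Second-order asymptotics for the Gaussian MAC with degraded message sets,'' arXiv:1310.1197.
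\bibitem{UG} A. \"Unsal and J.-M. Gorce, ``Achievability bounds of coding with finite blocklength for Gaussian broadcast channels,'' arXiv:2602.11986.
\bibitem{BXY} K. Bao, W. Xu and X. You, ``Non-asymptotic sphere-packing bounds for finite-blocklength scalar Gaussian multiple-access and broadcast channels,'' arXiv:2611.04647.
\bibitem{FT} S. L. Fong and V. Y. F. Tan, ``A proof of the strong converse theorem for Gaussian broadcast channels via the Gaussian Poincar\'e inequality,'' arXiv:1509.01380.
\bibitem{LHV} J. Liu, R. van Handel and S. Verd\'u, ``Second-order converses via reverse hypercontractivity,'' arXiv:1812.10129.
\bibitem{Tan} V. Y. F. Tan, ``Second-order asymptotics for the scalar Gaussian broadcast channel,'' arXiv:2611.01583.
\bibitem{Shannon} C. E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' {\it Bell Syst. Tech. J.}, vol.~38, 1959.
\bibitem{Fourth} ``Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint,'' arXiv:2612.29212.
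\bibitem{ELS} R. Eldan, J. Lehec and Y. Shenfeld, ``Stability of the logarithmic Sobolev inequality via the F\"ollmer process,'' arXiv:1903.04522.
\bibitem{LR} T. Leighton and S. Rao, ``Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms,'' {\it J. ACM}, vol.~46, 1999.
\bibitem{Sidak} Z. \v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' {\it J. Amer. Statist. Assoc.}, vol.~62, 1967.
\bibitem{HK} S. Hoehner and G. Kur, ``On the optimality of random partial sphere coverings in high dimensions,'' preprint, 2025.
\bibitem{Mulgund} A. Mulgund, ``Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture,'' arXiv:2607.14087.
\bibitem{DCT} A. Dembo, T. M. Cover and J. A. Thomas, ``Information theoretic inequalities,'' {\it IEEE Trans. Inf. Theory}, vol.~37, 1991.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, {\it Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
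\bibitem{Borell} C. Borell, ``Positivity improving operators and hypercontractivity,'' {\it Math. Z.}, vol.~180, 1982.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' {\it IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{Chatterjee} S. Chatterjee, ``Fluctuations of eigenvalues and second order Poincar\'e inequalities,'' {\it Probab. Theory Related Fields}, vol.~143, 2009.
\bibitem{NP} I. Nourdin and G. Peccati, ``Stein's method on Wiener chaos,'' {\it Probab. Theory Related Fields}, vol.~145, 2009.
\bibitem{Petrov} V. V. Petrov, {\it Sums of Independent Random Variables}. Springer, 1975.
\bibitem{Plackett} R. L. Plackett, ``A reduction formula for normal multivariate integrals,'' {\it Biometrika}, vol.~41, 1954.
\end{thebibliography}

\end{document}
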